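# Entanglement Resonances in the Quantum Volunteer's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $n$-player Quantum Volunteer's Dilemma with two-parameter strategies, certain efficient symmetric equilibria persist whenever the entanglement parameter $\gamma$ exceeds a threshold. We ask whether there is still a threshold when every single-qubit unitary is allowed, and answer the question for symmetric equilibria and large $n$. For mixed strategies there is a sharp threshold at $n\sin^2\gamma\approx 9.16$. Below it, the probability that nobody volunteers tends to its classical value, and above it some equilibrium makes this probability tend to zero. For pure strategies, with $\gamma$ bounded away from $\pi/2$, the threshold is replaced by a line spectrum. The values of $\sin^2\gamma$ that admit an exact symmetric equilibrium with vanishing failure probability form a nonempty set of exponentially small measure, located by two explicit quantization conditions. The lower edge of this set is asymptotic to $\kappa_1/n$, where $\kappa_1\approx14.91$, and the upper edge to $(\ln n)^2/(\pi^2n)$. At any fixed $\gamma\in(0,\pi/2)$, the failure probability of pure symmetric equilibria stays bounded away from zero.

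## I. Introduction

Entanglement can change what self-interested players are willing to do. The standard setting for studying this is the scheme of Eisert, Wilkens, and Lewenstein (EWL) [1], in which a referee entangles the players' qubits, lets each player act locally, undoes the entangling gate, and measures.

The conclusions depend on which local actions are permitted. Benjamin and Hayden observed that the original EWL equilibrium disappears when the two-parameter strategy set is enlarged to $SU(2)$ [2]. Flitney and Hollenberg computed entanglement thresholds for several restricted sets, including in an $n$-player Prisoner's Dilemma, and argued that they are artifacts of the restriction [3]. With all unitaries allowed, mixed equilibria remain [2, 4], and some three- and four-player games have pure ones [5]. Du *et al.* showed that the unrestricted two-player Prisoner's Dilemma has pure equilibria below a critical entanglement and none above it [6]. Similar critical values have been reported for other small games [7].

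The Volunteer's Dilemma [8] is a natural game in which to let the number of players grow. In its cost-sharing form, the classical symmetric equilibrium leaves a large group without a volunteer about 28% of the time [9]. Koh, Kumar, and Goh quantized this game and found symmetric two-parameter equilibria that never fail [10]. Hebdon and Koh then showed that these profiles remain equilibria exactly when $\gamma$ is at or above a threshold [11]. For their even-$n$ profile the condition is $n\sin^2\gamma\ge1$.

Neither of the profiles in [10, 11] is an equilibrium over $SU(2)$, for any $\gamma$ (Lemma 4 below). We therefore ask what the set of useful entanglement levels looks like in the unrestricted game, and in particular whether it is still an interval.

For mixed strategies we find that the scale $1/n$ of [11] survives for both parities of $n$, and we compute the sharp constant. For pure strategies, away from maximal entanglement, the useful levels form a collection of exponentially thin lines, all of which tend to zero. We are not aware of an earlier example of such a spectrum in a quantum game. We take from Du *et al.* [6] the idea of treating a best response as an extremal eigenvector of a real quadratic form. Mixtures of Pauli operators appear in [2, 4].

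Section II defines the game, and Sec. III gives the payoff formulas and basic equilibrium conditions. Sections IV and V treat mixed and pure strategies, and Sec. VI concludes.

## II. Game-Theoretic Formulation

### A. The Classical Game

An outcome is a string $x\in\{0,1\}^n$, where $x_i=1$ means that player $i$ volunteers. Write $\mathrm{wt}(x)$ for its Hamming weight and $\bar x$ for its complement. If $x=0^n$, everyone receives $0$. Otherwise volunteers receive $2-1/\mathrm{wt}(x)$ and the others receive $2$.

We work with the *loss*, defined as $n$ times the shortfall from $2$:

$$
\ell_i(x)=\begin{cases}n/\mathrm{wt}(x),&x_i=1,\\ 2n\,\mathbb I[x=0^n],&x_i=0.\end{cases}
$$

Put $K=2n-1$. The average of $\ell_i(x)$ over the players is $1+K\,\mathbb I[x=0^n]$.

### B. Nash Equilibria

A profile is a Nash equilibrium if no player can lower their expected loss by deviating alone. It is symmetric if all players use the same strategy. Let $f$ be the *failure probability*, that is, the probability of the outcome $0^n$. In a symmetric profile each player has payoff $(2-\frac1n)(1-f)$ and expected loss

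$$
\Lambda=1+Kf .
$$

In the classical symmetric equilibrium $f\to e^{-\omega}\approx0.285$, where $\omega\approx1.256$ is the positive root of $e^\omega=1+2\omega$ [9, 10].

### C. The Quantum Game

As in [11], let $J=\exp(-\frac{i\gamma}{2}\sigma_y^{\otimes n})$ with $\gamma\in[0,\pi/2]$. The state $J^\dagger(U_1\otimes\cdots\otimes U_n)J|0^n\rangle$ is measured in the computational basis, and the result $\bar x$ produces the outcome $x$.

Here a *pure strategy* is any element of $SU(2)$,

$$
U=\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix},\qquad|\alpha|^2+|\beta|^2=1 .
$$

The strategy set of [10, 11] is the subset with $\beta$ real. A *mixed strategy* is a probability measure on $SU(2)$, sampled independently of the other players.

#### Key Definitions

Throughout,

$$
s=\sin\gamma,\qquad c=\cos\gamma,\qquad \varepsilon=s^2/2 .
$$

For a common strategy, pure or mixed, set

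$$
p=\mathbb E|\alpha|^2,\quad q=1-p,\quad P=\mathbb E\,\alpha^2,\quad Q=\mathbb E\,\beta^2,\quad S=P+Q,\quad \varrho=4n(pq)^{n/2}.
$$

We also use the polynomial

$$
H(u,w)=\frac{(u+w)^n-w^n}{u}=\sum_{j=0}^{n-1}(u+w)^jw^{n-1-j}.
$$

The letter $C$ denotes positive constants that may change from line to line.

## III. Generalized Strategies

### A. Probability Mass and Expected Loss

The next three lemmas are exact. They are proved in Appendix A.

**Lemma 1.** *For a pure profile let $v(x)=\prod_{x_i=1}\alpha_i\prod_{x_i=0}\beta_i$. The outcome $x$ has amplitude*

$$
\operatorname{Re}v(x)+ic\operatorname{Im}v(x)-i^n(-1)^{\mathrm{wt}(x)}s\operatorname{Im}v(\bar x)\tag{1}
$$

*and probability*

$$
(1-\varepsilon)|v(x)|^2+\varepsilon|v(\bar x)|^2+\varepsilon\operatorname{Re}\big(v(x)^2-v(\bar x)^2\big)+R(x),\tag{2}
$$

*where*

$$
R(x)=-2s(-1)^{\lfloor n/2\rfloor+\mathrm{wt}(x)}\operatorname{Im}v(\bar x)\times\begin{cases}\operatorname{Re}v(x),&n\text{ even},\\ c\operatorname{Im}v(x),&n\text{ odd}.\end{cases}
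$$

In particular, a symmetric profile has

$$
f=(1-\varepsilon)q^n+\varepsilon p^n+\varepsilon\operatorname{Re}(Q^n-P^n)+O\big((pq)^{n/2}\big).\tag{3}
$$

**Lemma 2.** *Against a common strategy, a player using $(\alpha',\beta')$ has expected loss*

$$
L(\alpha',\beta')=d_1|\alpha'|^2+d_0|\beta'|^2-\varepsilon\operatorname{Re}(m_1\alpha'^2+m_0\beta'^2)+X(\alpha',\beta'),
$$

*where*

$$
\begin{aligned}
d_1&=(1-\varepsilon)H(p,q)+2n\varepsilon p^{n-1},& m_1&=2nP^{n-1}-H(P,Q),\\
d_0&=\varepsilon H(q,p)+2n(1-\varepsilon)q^{n-1},& m_0&=H(Q,P)-2nQ^{n-1}.
\end{aligned}
$$

*The term $X$ is real-bilinear, and it vanishes if $\alpha\beta=0$ almost surely. If $(\alpha',\beta')$ is drawn from the common strategy, then $|\mathbb EX|\le\varrho$.*

For a pure common strategy with $\alpha\beta\neq0$, define

$$
a=\alpha^n,\qquad b=(i\beta)^n,\qquad V=-i\alpha\bar\beta,\qquad(\mu,\nu)=\begin{cases}(-1,c),&n\text{ even},\\(c,1),&n\text{ odd},\end{cases}
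$$

so that $V^n=a\bar b$. Define also

$$
Z=S^n-P^n-Q^n,\qquad W=\mu s\big((V+\bar V)^n-V^n-\bar V^n\big).
$$

The symmetric profile is an equilibrium exactly when the real quadratic form

$$
G(\xi,\eta)=L(\xi\alpha,\eta\beta)-\Lambda\big(p|\xi|^2+q|\eta|^2\big)
$$

is nonnegative on $\mathbb C^2$. Note that $G(1,1)=0$.

**Lemma 3.** *With $\Delta=1-\varepsilon(1-p^n)-(1-\varepsilon)q^n-\Lambda p$,*

$$
G=K\big(F(\xi,\eta)-f|\eta|^2\big)+\Delta\big(|\xi|^2-|\eta|^2\big)+\varepsilon\operatorname{Re}\big(Z(\xi^2-\eta^2)\big)+W\operatorname{Im}(\bar\xi\eta),\tag{4}
$$

*where $f=F(1,1)$ and*

$$
F(\xi,\eta)=\big(s\operatorname{Im}(\xi a)+\mu\operatorname{Re}(\eta b)\big)^2+\nu^2\big(\operatorname{Im}(\eta b)\big)^2 .
$$

For $|\zeta|=1$ this gives $G(\zeta,\pm\zeta)=K(F(\zeta,\pm\zeta)-f)$. Hence at a pure symmetric equilibrium

$$
f=\min_{|\zeta|=1}F(\zeta,\zeta)\le q^n,\tag{5}
$$

where the inequality follows by making $\zeta a$ real.

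### B. Equilibrium Conditions

**Lemma 4.** *In every symmetric equilibrium $0<p<1$, and the four numbers*

$$
\begin{aligned}
e_1&=p(d_1-\varepsilon|m_1|-\Lambda),& e_2&=q(d_0-\varepsilon|m_0|-\Lambda),\\
e_3&=\varepsilon\big(p|m_1|-\operatorname{Re}(Pm_1)\big),& e_4&=\varepsilon\big(q|m_0|-\operatorname{Re}(Qm_0)\big)
\end{aligned}
$$

*lie in $[0,\varrho]$.*

*Proof.* The deviations $(\zeta,0)$ and $(0,\zeta)$ give $\Lambda\le d_j-\varepsilon|m_j|$ for $j=0,1$. Also $|P|\le p$ and $|Q|\le q$. So all four numbers are nonnegative. Their sum is $-\mathbb EX\le\varrho$.

If $q=0$, then $\Lambda=1+K\varepsilon(1-\operatorname{Re}P^n)$ exceeds $d_0-\varepsilon|m_0|=n\varepsilon(1-|P|^{n-1})$. If $p=0$, then $\Lambda=1+K(1-\varepsilon+\varepsilon\operatorname{Re}Q^n)$ exceeds $d_1-\varepsilon|m_1|=n(1-\varepsilon-\varepsilon|Q|^{n-1})$. Both are impossible. ∎

The profiles of [10, 11] have $q=0$, so they are not equilibria here. From $1\le\Lambda\le d_0$ we also obtain

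$$
q\le\varepsilon+2nq^n,\qquad\text{and hence}\quad q\le(1+o(1))\varepsilon\ \text{ when }p>\tfrac12 .\tag{6}
$$

Equilibria with $p\le\frac12$ behave like the classical one.

**Lemma 5.** *Fix $\gamma_0<\pi/2$, and consider symmetric equilibria with $n\to\infty$, $\gamma_n\le\gamma_0$, and $p\le\frac12$. If they are pure, then $f\ge c^2e^{-\omega}-o(1)$. If $\gamma_n\to0$, then $f\to e^{-\omega}$, whether they are pure or mixed.*

*Proof.* By (6), $2nq^n\ge\frac12\cos^2\gamma_0$. Thus $np=O(\ln n)$, $q^n=(1+o(1))e^{-np}$, and $\varrho\to0$.

In both cases $f=(c^2+o(1))q^n$. For pure equilibria this follows from (5), because $\{|\mu|,\nu\}=\{1,c\}$. For $\gamma_n\to0$ it follows from (3).

Since $p|m_1|\le2np^n+1-q^n$, the bound $e_1\le\varrho$ gives $\Lambda p\ge c^2(1-q^n)-\varrho$. Every limit point $\lambda$ of $np$ is therefore finite and satisfies $2\lambda e^{-\lambda}\ge1-e^{-\lambda}$. So $\lambda\le\omega$, which proves the first claim.

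If $\gamma_n\to0$, dividing $\Lambda\le d_1$ by $n$ gives $2e^{-\lambda}\le(1-e^{-\lambda})/\lambda$, with the right side read as $1$ at $\lambda=0$. So $\lambda\ge\omega$ as well. ∎

## IV. Symmetric Nash Equilibria for Mixed Strategies

Let $g(\lambda)=\big(1-(1+2\lambda)e^{-\lambda}\big)/\lambda$, with $g(0)=-1$. Let $\lambda_0\approx3.214$ maximize $g$ on $[0,\infty)$, and put

$$
\kappa_0=2/g(\lambda_0)\approx9.16 .
$$

We will use that $\kappa_0\le2/g(3)<4\pi$.

**Theorem 1.** *Suppose that $n\sin^2\gamma_n\to\kappa\in[0,\infty]$.*

*(a) If $\kappa>\kappa_0$, then for large $n$ there is a symmetric mixed equilibrium with $f\le2^{-n}+\varepsilon e^{-n\varepsilon/C}$, where $C$ is an absolute constant. In particular $f=O(1/n)$.*

*(b) If $\kappa<\kappa_0$, then $f\to e^{-\omega}$ along every sequence of symmetric equilibria, pure or mixed.*

### A. Payoff for Pauli Mixtures

Let each player choose $(\alpha,\beta)=(1,0)$ or $(i,0)$ with probability $p/2$ each, and $(0,1)$ or $(0,i)$ with probability $q/2$ each. Then $P=Q=0$ and $X=0$, so $L=d_1|\alpha'|^2+d_0|\beta'|^2$. The profile is an equilibrium whenever

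$$
d_0-d_1=\varepsilon\big[H(q,p)-2np^{n-1}\big]-(1-\varepsilon)\big[H(p,q)-2nq^{n-1}\big]
$$

vanishes.

At $q=\frac12$ the two brackets are equal and positive for $n\ge3$, so $d_0-d_1\le0$. At $q=\lambda_0/n$ the difference is $n\varepsilon(g(\lambda_0)+o(1))-(1-\varepsilon)(1+o(1))$, which is positive when $\kappa>\kappa_0$. So there is a root $q\in(\lambda_0/n,\frac12]$.

At this root, $H(p,q)\le2$ gives $\varepsilon(1-p^n-2nqp^{n-1})\le2q$. Moreover

$$
p^n+2nqp^{n-1}\le(1+2nq)e^{-(n-1)q}\le(1+2\lambda_0)e^{-\lambda_0}+o(1),
$$

and the constant on the right is less than $1$. Hence $q\ge\varepsilon/C$. Since $f=(1-\varepsilon)q^n+\varepsilon p^n$, part (a) follows. ∎

By (2), this profile behaves like a classical game in which the referee inverts all decisions with probability $\varepsilon$. A player who abstains then risks being one of only a few volunteers.

### B. Lower Bound on Entanglement

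To prove (b), we show that no use of the phases lowers the threshold. By Lemma 5 it suffices to exclude a sequence of equilibria with $p>\frac12$.

By (6) we may pass to a subsequence with $nq\to\lambda\le\kappa/2<2\pi$. Also $\varepsilon\ge q/2$, so $\varrho/(\varepsilon q)\to0$. Put $E(z)=(e^z-1)/z$. The bound on $e_2$ and the definition of $d_0$ give

$$
\Lambda=d_0-\varepsilon|m_0|+o(1),\qquad d_0\to\tfrac\kappa2e^{-\lambda}E(\lambda).\tag{7}
$$

Along a further subsequence, one of two cases holds.

*Case 1: $|P|^n\to0$.* Since $nq$ is bounded, $(|P|+q)^{n-1}\to0$. Hence $m_0=o(n)$ and $\varepsilon|m_0|\to0$. By (3), $\Lambda\to1+\kappa e^{-\lambda}$. Equation (7) becomes $\kappa g(\lambda)=2$, which contradicts $\kappa<\kappa_0$.

*Case 2: $|P|^n$ is bounded away from zero.* We have $|H(P,Q)|\le H(p,q)\le2$, so $m_1=2nP^{n-1}+O(1)$. Then $e_3/\varepsilon\to0$ forces both $p-|P|=o(1/n)$ and $|P|^n-\operatorname{Re}P^n\to0$. Therefore $P^n\to e^{-\lambda}$.

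Pass to a subsequence with $pQ/(qP)\to w$, where $|w|\le1$. Then $Pm_0/n\to e^{-\lambda}E(\lambda w)$, and $e_4/(\varepsilon q)\to0$ gives

$$
|E(\lambda w)|=\operatorname{Re}\big(wE(\lambda w)\big).
$$

The function $E$ has no zeros in $|z|<2\pi$, so $|w|=1$ and $wE(\lambda w)>0$. If $\lambda=0$, this says $w=1$. If $\lambda>0$, it says that $e^{\lambda w}$ is real and greater than $1$, and $\lambda<2\pi$ again gives $w=1$.

Thus $\varepsilon|m_0|$ and $d_0$ have the same limit. By (7), $\Lambda\to0$, which contradicts $\Lambda\ge1$. ∎

## V. Symmetric Nash Equilibria for Pure Strategies

Fix $\gamma_0\in(0,\pi/2)$, and assume $\gamma\le\gamma_0$ throughout this section. Constants may depend on $\gamma_0$. Call a pure symmetric equilibrium *cooperative* if $p>\frac12$. By (5), a cooperative equilibrium has $f\le2^{-n}$. By Lemma 5, every other pure symmetric equilibrium has $f\ge c^2e^{-\omega}-o(1)$. The set of useful entanglement levels is therefore

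$$
\Gamma_n=\{\sin^2\gamma:\ 0\le\gamma\le\gamma_0\text{ and a cooperative equilibrium exists}\}.
$$

For $0<\varphi<\vartheta<\pi$, let $t=\tau e^{i\vartheta}$ be the point with $1+t=e^{r/n+i\varphi}$. The law of sines gives $\tau$ and $r$, and we define $D$ and $h$ from them:

$$
\tau=\frac{\sin\varphi}{\sin(\vartheta-\varphi)},\quad r=n\ln\frac{\sin\vartheta}{\sin(\vartheta-\varphi)},\quad D=1-\frac{e^r}{(1+\tau)^n},\quad h=\frac{2\tau}{(1+\tau)D}.\tag{8}
$$

When $\varphi=2\pi k/n$ for an integer $k\ge1$, we write $r_k(\vartheta)$ and $h_k(\vartheta)$.

**Theorem 2.** *(a) For large $n$, every cooperative equilibrium has $f\le(C\ln n/n)^n$. Moreover, there are an integer $k\ge1$ and an angle $\vartheta$, with $2\pi k/n<\vartheta\le\pi/3+C\ln n/n$ and $r_k(\vartheta)\le\ln 2n$, such that*

$$
|\sin^2\gamma-h_k(\vartheta)|\le e^{-n},\qquad\Big|\big(2\sin\tfrac\vartheta2\big)^n-2e^{r_k(\vartheta)}\cos\tfrac{n(\pi-\vartheta)}2\Big|\le e^{-n}.\tag{9}
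$$

*(b) Fix $\vartheta_1\in(0,\pi/3)$ and let $n$ be large. Let $k\ge1$ and $j>2k$ be integers with $n-j$ odd, $\pi j/n\le\vartheta_1$, and $r_k(\pi j/n)\le\ln n$. Then $\Gamma_n$ contains a point within $(2\sin\frac{\vartheta_1}2)^{n/4}$ of $h_k(\pi j/n)$.*

For $\vartheta\le\vartheta_1$, the second inequality in (9) forces $\vartheta$ to be exponentially close to some $\pi j/n$ with $n-j$ odd. So (b) is a converse of (a) away from the edges of the parameter range, and the lines are labeled by the two integers $(k,j)$.

**Theorem 3.** *Let*

$$
\kappa_1=\frac{8\pi/\sqrt3}{1-e^{-2\pi/\sqrt3}}\approx14.91 .
$$

*(a) As $n\to\infty$,*

$$
\inf\Gamma_n=(1+o(1))\frac{\kappa_1}{n},\qquad\sup\Gamma_n=(1+o(1))\frac{(\ln n)^2}{\pi^2n}.
$$

*(b) For every real $\kappa\ge\kappa_1$ there are $y_n\in\Gamma_n$ with $ny_n\to\kappa$. Nevertheless, $\Gamma_n$ has Lebesgue measure at most $e^{-n/3}$ for large $n$.*

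*(c) For fixed $\gamma\in(0,\pi/2)$, all pure symmetric equilibria have $f\ge e^{-\omega}\cos^2\gamma-o(1)$. This bound is asymptotically attained along odd $n$.*

The proofs use the following estimates.

**Lemma 6.** *Suppose $\varphi=2\pi k/n<\vartheta\le6/5$ and $r\le\ln 2n$. Then*

$$
r\ge2\pi k\cot\vartheta,\qquad 4k/n\le\tau=O(\ln n/n),
$$

*and both $\vartheta-\varphi$ and $D$ are at least $1/(C\ln n)$. Uniformly in $k$ and $\vartheta$,*

$$
nh=(1+o(1))\,\Phi(r,k),\qquad\Phi(r,k)=\frac{2\lambda}{1-e^{r-\lambda}},\qquad\lambda=\sqrt{r^2+4\pi^2k^2},\tag{10}
$$

*and $\Phi(r,k)\le r^2/\pi^2+O(\ln n)$.*

*Proof.* The first bound follows from $r=n\int_{\vartheta-\varphi}^{\vartheta}\cot u\,du$. Next, $\tau\ge\sin\varphi\ge4k/n$, and $e^{r/n}\ge1+\operatorname{Re}t\ge1+\tau/3$. These give the bounds on $\tau$, and hence the bound on $\sin(\vartheta-\varphi)=\sin\varphi/\tau$.

Since $\lambda=O(\ln n)$, both $n\tau$ and $n\ln(1+\tau)$ equal $\lambda+O((\ln n)^2/n)$. Also $\lambda-r\ge2\pi^2k^2/\lambda\ge1/(C\ln n)$. This proves (10) and the bound on $D$. Finally, $(1-e^{-u})^{-1}\le1+1/u$ gives $\Phi\le2\lambda+\lambda^2/(\pi k)^2$. ∎

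In this range, the derivatives of $\tau,r,D,h$ of any fixed order in $(\varphi,\vartheta)$ are therefore $O(n^C)$.

From now on, we call a quantity *negligible* if it is $O(n^C(q/p)^{n/C})$, and we write $\simeq$ for equality up to a negligible term. We use this notation only when $q/p$ is bounded away from $1$ and $\varepsilon\ge q/2$. By (6), both conditions hold in a cooperative equilibrium. A negligible quantity is then exponentially small. It stays negligible when we take its square root, multiply it by a power of $n$, or divide it by $q$, $\varepsilon$, or $s$.

### A. The First Quantization Condition

**Lemma 7.** *In a cooperative equilibrium there is a nonreal $\tilde t\simeq Q/P$ with $(1+\tilde t)^n=e^r$ and $0\le r\le\ln2n$. With $\vartheta=|\arg\tilde t|$ and $2\pi k/n=|\arg(1+\tilde t)|$, we have $\sin^2\gamma\simeq h_k(\vartheta)$.*

*Proof.* Put

$$
M=\frac{Pm_1}{p^n}=\frac{2nP^n+Q^n-S^n}{p^n},\qquad N=\frac{Qm_0}{p^n}=\frac{S^n-P^n-2nQ^n}{p^n}.
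$$

Since $|P|=p$ and $|Q|=q$, the bounds on $e_3$ and $e_4$ say that $|M|\simeq\operatorname{Re}M$ and $|N|\simeq\operatorname{Re}N$. Also $M+N\simeq KP^n/p^n$, so $|M|+|N|=O(n)$. The identity $\big|M-|M|\big|^2=2|M|(|M|-\operatorname{Re}M)$ now gives $M\simeq|M|$, and likewise $N\simeq|N|$.

Consequently $P^n/p^n\simeq1$, and

$$
(1+Q/P)^n\simeq1+|N|\simeq2n-|M| .
$$

So $(1+Q/P)^n\simeq e^r$ for some $r\in[0,\ln2n]$. Taking an $n$th root produces $\tilde t$.

Let $\tau=|\tilde t|\simeq q/p$, so that $\tau<1$, and let $D=1-e^r(1+\tau)^{-n}$. By (5), $\Lambda\simeq1$. Then $e_2+e_4\simeq0$ reads

$$
q\simeq\varepsilon(1-p^n-p^n\operatorname{Re}N)\simeq\varepsilon D .
$$

If $\tilde t$ were real, then $\tilde t=e^{r/n}-1$ and $D=0$. Dividing by $q$ would give $1\simeq0$, which is false. Hence $1\le k<n/4$ and $|\operatorname{Im}\tilde t|\ge4/n$. It follows that

$$
D\ge1-\frac{|1+\tilde t|^2}{(1+\tau)^2}=\frac{2(\tau-\operatorname{Re}\tilde t)}{(1+\tau)^2}\ge\frac{(\operatorname{Im}\tilde t)^2}{4}\ge\frac4{n^2}.
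$$

We may therefore divide by $D$, and we obtain $2\varepsilon\simeq h_k(\vartheta)$. ∎

### B. The Second Quantization Condition

Lemma 7 leaves $\vartheta$ free. The second condition arises because $G$ nearly vanishes at a second vector, close to $(1,-1)$. If $G\ge0$, its gradient must nearly vanish there too.

Write $\partial G(\xi,\eta)$ for the derivative of $G(\xi,\eta e^{iu})$ at $u=0$. The next lemma does not assume an equilibrium. It is proved in Appendix B.

**Lemma 8.** *Consider a pure common strategy with $q>0$, $q/p$ bounded above by a constant less than $1$, $\varepsilon\ge q/2$, and $|S|^n=O(np^n)$. Suppose that $\zeta=1$ minimizes $F(\zeta,\zeta)$ on the unit circle. Let $z$ minimize $F(\zeta,-\zeta)$ there, with $\operatorname{Re}z\ge0$. Put $t=Q/P$, $\vartheta=|\arg t|$, and $\delta=(q/p)^{n/2}/s$. Then:*

1. *$P^n/p^n=1+O(\delta)$, $z=1+O(\delta)$, $f\le q^n$, and $s|\operatorname{Im}a|\le2q^{n/2}$.*
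2. *$G(z,-z)=O(n\delta q^n)$, and $G(z,-z)\ge0$ if $\mu\operatorname{Im}V^n\le0$.*
3. *$\partial G(1,1)=2\varepsilon\operatorname{Im}Z+W+O(nq^n)$.*
4. *With the sign $+$ when $\operatorname{Re}V>0$,*

$$
\pm\frac{\partial G(z,-z)-\partial G(1,1)}{2\mu s(pq)^{n/2}}\simeq2\operatorname{Re}\big[(1+t)^n\big]\cos\tfrac{n(\pi-\vartheta)}2-\big(2\sin\tfrac\vartheta2\big)^n.\tag{11}
$$

*Proof of Theorem 2(a).* Lemma 8 applies by (5), (6), and Lemma 7. Since $G\ge0$ and $G(1,1)=0$, we have $\partial G(1,1)=0$. For $|\zeta|=1$, the parallelogram law gives

$$
G(0,\zeta)\le G(\zeta,0)+G(0,\zeta)=\tfrac12\big(G(\zeta,\zeta)+G(\zeta,-\zeta)\big)=O(np^n).
$$

By the Cauchy–Schwarz inequality for $G$,

$$
|\partial G(z,-z)|^2\le4\,G(z,-z)\,G(0,iz)=O\big(n^2\delta(pq)^n\big).
$$

Here $\delta$ is negligible and $|\mu|\ge\cos\gamma_0$. So the right side of (11) is negligible.

In particular $(2\sin\frac\vartheta2)^n\le4n+1$, so $\vartheta\le\pi/3+O(\ln n/n)$. Within $1/n$ of such an angle, $(2\sin\frac\vartheta2)^n$ has derivative $O(n^2)$. Since $|\tilde t|\ge4/n$, we may replace $t$ by $\tilde t$ at negligible cost.

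Lemma 6 now gives $q=O(\ln n/n)$. The negligible errors are therefore below $e^{-n}$ for large $n$, which proves (9). The bound on $f$ follows from (5). ∎

### C. Existence on the Spectral Lines

We use the Poincaré–Miranda theorem [12]: if $g_1,\dots,g_d$ are continuous on a box in $\mathbb R^d$, and each $g_i$ is positive on one of the two faces perpendicular to the $i$th axis and negative on the other, then the $g_i$ have a common zero.

*Proof of Theorem 2(b).* Put $\vartheta_0=\pi j/n$, $h_0=h_k(\vartheta_0)$, and $\rho=(2\sin\frac{\vartheta_1}2)^{n/2}$. Consider the box

$$
|\chi|\le\rho,\qquad|\vartheta-\vartheta_0|\le\rho,\qquad|2\varepsilon-h_0|\le\sqrt\rho .
$$

Define $\tau$ and $r$ by (8) with $\varphi=(2\pi k+\chi)/n$, and set $p=1/(1+\tau)$. By Lemma 6, throughout the box we have

$$
3\le r\le\ln n+o(1),\qquad q=O(\ln n/n),\qquad q/2\le\varepsilon=o(1).
$$

In particular, negligible quantities are $o(\rho)$.

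The number $n(\pi-\vartheta_0)/2$ is an odd multiple of $\pi/2$. Choose $\sigma=\pm1$ with $\sigma\mu\sin\frac{n(\pi-\vartheta_0)}2<0$, and start from

$$
\alpha=\sqrt p,\qquad\beta=-\sigma\sqrt q\,e^{i\sigma\vartheta/2}.
$$

Then $t=\tau e^{i\sigma\vartheta}$, $(1+t)^n=e^{r+i\sigma\chi}$, and $V=\sqrt{pq}\,e^{i\sigma(\pi-\vartheta)/2}$. Thus $\operatorname{Re}V>0$ and $\mu\operatorname{Im}V^n<0$ on the box.

Each of the forms $F(\zeta,\pm\zeta)$ has one eigenvalue at most $q^n$ and one of order $s^2p^n$. Their minimizers near $1$ are therefore unique and depend continuously on the parameters. Multiply $\alpha$ and $\beta$ by the principal $n$th root of the minimizer of $F(\zeta,\zeta)$. This leaves $t$ and $V$ unchanged, and Lemma 8 now applies.

We have $Z/p^n\simeq e^{r+i\sigma\chi}-1$ and $\Delta\simeq q-\varepsilon(1-p^n)$. Also $|W|/p^n\le3(4\tau)^{n/2}$ is negligible. Define three continuous functions on the box:

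$$
\begin{aligned}
g_1&=\frac{\sigma\,\partial G(1,1)}{2\varepsilon p^n}\simeq e^r\sin\chi,\\[2pt]
g_2&=\frac{\partial G(z,-z)-\partial G(1,1)}{2\mu s(pq)^{n/2}}=2e^r\cos\chi\,\cos\tfrac{n(\pi-\vartheta)}2+O(\rho^2),\\[2pt]
g_3&=\tfrac12\tfrac{d}{du}G(u,1)\big|_{u=1}=\Delta+\varepsilon\operatorname{Re}Z+O(nq^n)\simeq q-\varepsilon(1-p^ne^r\cos\chi).
\end{aligned}
$$

If $D_0$ is the value of $D$ at the center of the box, then $g_3=\frac12D_0(h_0-2\varepsilon)+O(n^C\rho)$. So $g_1$, $g_2$, and $g_3$ change sign across the box in the $\chi$, $\vartheta$, and $\varepsilon$ directions, respectively. They have a common zero, and we show that $G\ge0$ there.

*The vector $(1,1)$ lies in the kernel of $G$.* The derivative of $G$ at $(1,1)$ vanishes along $(0,i)$ because $g_1=0$, and along $(1,0)$ because $g_3=0$. It vanishes along $(i,i)$ by our choice of phase, and along $(1,1)$ because $G(1,1)=0$.

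*The vector $(z,-z)$ is $G$-orthogonal to the plane $\Pi=\{(iuz,iu'z):u,u'\in\mathbb R\}$.* The derivative at $(z,-z)$ vanishes along $(0,iz)$ because $g_1=g_2=0$, and along $(iz,-iz)$ by the definition of $z$. Moreover $G(z,-z)\ge0$ by Lemma 8.

*The form $G$ is positive definite on $\Pi$.* From $g_3=0$ we have $\Delta=-\varepsilon\operatorname{Re}Z+O(nq^n)$. Substituting this in (4), and using $z=1+O(\delta)$, gives for $u^2+u'^2=1$

$$
\frac{G(iuz,iu'z)}{s^2p^n}\simeq(2n-e^r\cos\chi)\,u^2+(e^r\cos\chi-1)\,u'^2 .
$$

Both coefficients exceed $1$.

The vectors $(1,1)$ and $(z,-z)$ together with $\Pi$ span $\mathbb C^2$ over $\mathbb R$. Hence $G\ge0$, and the strategy is a cooperative equilibrium with $|\sin^2\gamma-h_0|\le\sqrt\rho$. ∎

### D. Lower and Upper Bounds on Entanglement

*Proof of Theorem 3.*

*Lower edge and limit points.* By Theorem 2(a) and Lemma 6, every point of $\Gamma_n$ equals $(1+o(1))\Phi(r,k)/n$ for some $k\ge1$ and $2\pi k/\sqrt3-o(1)\le r\le\ln2n$. The function $\Phi$ increases with $r$, because $\lambda$ increases and $\lambda-r$ decreases. At $r=2\pi k/\sqrt3$ it equals $4r/(1-e^{-r})$. This is smallest at $k=1$, where it equals $\kappa_1$.

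Conversely, take $k=1$ and $\pi j/n\to\vartheta\in(0,\pi/3)$ in Theorem 2(b). Then $r\to2\pi\cot\vartheta$, and

$$
nh_1(\pi j/n)\to\frac{4\pi}{\sin\vartheta\,\big(1-e^{-2\pi\tan(\vartheta/2)}\big)} .
$$

These limits fill $(\kappa_1,\infty)$, and a diagonal argument gives $\kappa_1$ itself.

*Upper edge.* Lemma 6 gives $n\sup\Gamma_n\le(1+o(1))(\ln n)^2/\pi^2$. For the reverse inequality, fix $x\in(0,1)$, and take $k=1$ and $\pi j/n\sim2\pi/(x\ln n)$. Then $r\sim x\ln n$, so Theorem 2(b) applies, and $\Phi(r,1)\sim x^2(\ln n)^2/\pi^2$. Now let $x\to1$.

*Measure.* There are $O(\ln n)$ values of $k$. For each, the angles allowed in Theorem 2(a) form an interval, because $r_k$ is decreasing. On this interval put

$$
T(\vartheta)=\tfrac12e^{-r_k(\vartheta)}\big(2\sin\tfrac\vartheta2\big)^n,\qquad\Psi(\vartheta)=T(\vartheta)-\cos\tfrac{n(\pi-\vartheta)}2 .
$$

Condition (9) implies $|\Psi|\le e^{-n}$. For $\vartheta<\pi/4$, both $T$ and $T'$ are exponentially small. For $\vartheta\ge\pi/4$, the derivative $(\ln T)'$ is of order $n$ and $(\ln T)''=O(n)$. So $T'=O(nT)$ and $T''>0$ there.

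Consider a point with $|\Psi|\le e^{-n}$. If $T\le1/n$, then $|\Psi'|\ge n/3$. If $T>1/n$, then $\Psi''=T''+\frac{n^2}4(T-\Psi)\ge n/5$.

Both $\Psi''$ and $\Psi'''$ are $O(n^C)$. We can therefore cut the interval into $O(n^C)$ pieces so that, on each piece meeting $\{|\Psi|\le e^{-n}\}$, either $|\Psi'|\ge1$ throughout or $\Psi''\ge1$ throughout. On such a piece this set consists of at most two intervals, of length $O(e^{-n/2})$. Since $h_k'=O(n^C)$, (9) covers $\Gamma_n$ by intervals of total length $O(n^Ce^{-n/2})$.

*Fixed entanglement.* Take $\gamma_0\ge\gamma$. Since $\sup\Gamma_n\to0$, there is no cooperative equilibrium for large $n$, and Lemma 5 gives the bound in (c). Appendix C shows that it is attained along odd $n$. ∎

## VI. Conclusion

We have determined, for large groups, which amounts of entanglement allow a symmetric equilibrium of the Quantum Volunteer's Dilemma to avoid failure when all unitaries are available. With mixed strategies, the threshold picture of Hebdon and Koh persists on the same scale, with the sharp constant $\kappa_0\approx9.16$. With pure strategies and $\gamma$ bounded away from $\pi/2$, the entanglement must be tuned to one of many thin lines between about $14.91/n$ and $(\ln n)^2/(\pi^2n)$ in $\sin^2\gamma$.

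These results are asymptotic, and we have not made the required size of $n$ explicit. The lines are selected by very small interference terms, so they describe exact equilibria only. We have not treated approximate or asymmetric equilibria, nonunital local channels, or pure strategies as $\gamma\to\pi/2$.

## Appendix A: Proofs of Lemmas 1–3—Deriving the Loss Function

*Proof of Lemma 1.* Let $\mathbf U=\bigotimes_iU_i$ and $\mathbf Y=\sigma_y^{\otimes n}$. Every $U\in SU(2)$ satisfies $\sigma_yU\sigma_y=\bar U$. With real and imaginary parts taken entrywise,

$$
J^\dagger\mathbf UJ=\cos^2\tfrac\gamma2\,\mathbf U+\sin^2\tfrac\gamma2\,\bar{\mathbf U}+\tfrac{is}2\mathbf Y(\mathbf U-\bar{\mathbf U})=\operatorname{Re}\mathbf U+ic\operatorname{Im}\mathbf U-s\mathbf Y\operatorname{Im}\mathbf U .
$$

Now $\langle\bar x|\mathbf U|0^n\rangle=v(x)$ and $\mathbf Y|x\rangle=i^n(-1)^{\mathrm{wt}(x)}|\bar x\rangle$, which gives (1). Taking the squared modulus, and using $2(\operatorname{Im}v)^2=|v|^2-\operatorname{Re}(v^2)$, gives (2). ∎

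*Proof of Lemma 2.* Let $\pi(x)$ be a product in which the deviator $i$ contributes $u'$ if $x_i=1$ and $w'$ otherwise, and each other player contributes $u$ or $w$ in the same way. Since $\frac nk\binom{n-1}{k-1}=\binom nk$,

$$
\sum_x\ell_i(x)\pi(x)=u'H(u,w)+2nw'w^{n-1}.\tag{A1}
$$

Average (2) over the opponents, and apply (A1) with $(u,w)=(p,q)$, $(q,p)$, $(P,Q)$, and $(Q,P)$. This gives the stated formula, with $X=\sum_x\ell_i(x)\,\mathbb ER(x)$.

One of $v(x)$ and $v(\bar x)$ contains $\alpha'$ and the other contains $\beta'$, so $X$ is real-bilinear. Also $|R(x)|\le2\prod_j|\alpha_j\beta_j|$, which gives the vanishing statement.

Finally, $\sum_xR(x)=0$, because the other terms of (2) already sum to $1$. In a symmetric profile we may replace $\ell_i$ by its average over $i$. Hence $\mathbb EX=K\,\mathbb ER(0^n)$, whose modulus is at most $2K(pq)^{n/2}$. ∎

*Proof of Lemma 3.* By (1), the deviation $(\xi\alpha,\eta\beta)$ fails with probability $F(\xi,\eta)$. Write $\ell_i=\tilde\ell_i+K\,\mathbb I[x=0^n]$. The second summand contributes $KF$ to the loss. For the first, (A1) becomes

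$$
\sum_x\tilde\ell_i(x)\pi(x)=\frac{u'}u\big((u+w)^n-w^n\big)+\frac{w'}ww^n.\tag{A2}
$$

The terms of (2) other than $R$ contribute

$$
(1-y)|\xi|^2+y|\eta|^2+\varepsilon\operatorname{Re}\big(Z(\xi^2-\eta^2)\big),\qquad y=\varepsilon(1-p^n)+(1-\varepsilon)q^n .
$$

To handle $R$, write $v=v(x)$ and $v'=v(\bar x)$, and use

$$
2\operatorname{Re}v\operatorname{Im}v'=\operatorname{Im}(\bar vv'+vv'),\qquad2\operatorname{Im}v\operatorname{Im}v'=\operatorname{Re}(\bar vv'-vv').
$$

For $\pi(x)=(-1)^{\mathrm{wt}(x)}vv'$ we have $u=-w$ and $u'/u=w'/w$, so (A2) vanishes. For $\pi(x)=(-1)^{\mathrm{wt}(x)}\bar vv'$ we have $u=i\bar V$, $w=iV$, $u'/u=\bar\xi\eta$, and $w'/w=\xi\bar\eta$. So (A2) equals $i^nB$, where

$$
B=\bar\xi\eta\,(V+\bar V)^n-2i\operatorname{Im}(\bar\xi\eta)\,V^n .
$$

For either parity of $n$, the contribution of $R$ is then $\mu s\operatorname{Im}B=W\operatorname{Im}(\bar\xi\eta)$. Subtracting $\Lambda(p|\xi|^2+q|\eta|^2)$ and using $\Lambda=1+Kf$ gives (4). ∎

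## Appendix B: Proof of Lemma 8—Evaluating the Form Near $(1,-1)$

Write $F(\zeta,\pm\zeta)=l_\pm(\zeta)^2+\nu^2(\operatorname{Im}\zeta b)^2$, where $l_\pm(\zeta)=s\operatorname{Im}(\zeta a)\pm\mu\operatorname{Re}(\zeta b)$. The minimizers are $\zeta_+=1$ and $\zeta_-=z$. Note that $|b|=q^{n/2}=\delta s|a|$.

*Part 1.* Making $\zeta a$ real shows that both minima are at most $|b|^2$. Hence $s|\operatorname{Im}(\zeta_\pm a)|\le2|b|$. So each $\zeta_\pm a/|a|$ is within $O(\delta)$ of $1$ or $-1$, which gives all four claims.

*Part 2.* Stationarity at $\zeta=\zeta_\pm$ reads

$$
l_\pm(\zeta)\,l_\pm(i\zeta)=-\nu^2\operatorname{Im}(\zeta b)\operatorname{Re}(\zeta b).
$$

Since $|l_\pm(i\zeta_\pm)|\ge s|a|/2$, we obtain

$$
l_\pm(\zeta_\pm)=O(\delta|b|).\tag{B1}
$$

Both minima therefore equal $\nu^2(\operatorname{Im}b)^2+O(\delta q^n)$. Their difference, multiplied by $K$, is $G(z,-z)$.

For the sign, write $F(\zeta,\pm\zeta)=(\operatorname{Re}\zeta u_\pm)^2+(\operatorname{Re}\zeta u_0)^2$, with $u_\pm=-isa\pm\mu b$ and $u_0=-i\nu b$. The minimum is the least eigenvalue of the Gram matrix of $u_\pm$ and $u_0$, viewed as vectors in $\mathbb R^2$. The two Gram matrices differ only in the entry

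$$
|u_\pm|^2=s^2p^n+\mu^2q^n\pm2\mu s\operatorname{Im}V^n .
$$

If $\mu\operatorname{Im}V^n\le0$, the matrix for the minus sign dominates the other, and so $G(z,-z)\ge0$.

*Part 3.* At both minimizers, $\partial F=O(\sqrt F\,|b|)=O(q^n)$. So (4) gives

$$
\partial G(\zeta_\pm,\pm\zeta_\pm)=2\varepsilon\operatorname{Im}(Z\zeta_\pm^2)\pm W+O(nq^n).\tag{B2}
$$

*Part 4.* Subtracting the two relations (B1) gives $s\operatorname{Re}a\operatorname{Im}z=2\mu\operatorname{Re}b+O(\delta|b|)$. Multiply by $s\operatorname{Re}a$, and use $\operatorname{Im}a=O(\delta|a|)$, to get

$$
s^2p^n\operatorname{Im}z=2\mu s\operatorname{Re}V^n+O(q^n).
$$

Also $z^2-1=2i\operatorname{Im}z+O(\delta^2)$ and $Z=O(np^n)$. Subtracting the two relations (B2) now gives

$$
\partial G(z,-z)-\partial G(1,1)=2\mu s\Big[2\Big(1+\frac{\operatorname{Re}Z}{p^n}\Big)\operatorname{Re}V^n-(V+\bar V)^n\Big]+O(nq^n).
$$

By Part 1, $1+Z/p^n\simeq(1+t)^n$. Since $V^2=-P\bar Q$, we have $V=\pm\sqrt{pq}\,e^{\pm i(\pi-\vartheta)/2}$, with independent signs. After division by $2\mu s(pq)^{n/2}$, the error term is $O(n\delta)$, and (11) follows. ∎

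## Appendix C: An Equilibrium Attaining the Bound for Odd $n$

Fix $\gamma\in(0,\pi/2)$ and let $n$ be odd. Take $\alpha=\sqrt p\,e^{i\pi/2n}$ and $\beta=\pm\sqrt q\,e^{i\pi/2n}$, with the sign chosen so that $b=-q^{n/2}$. Then $a=ip^{n/2}$, $W=0$, and $Z=-(1-p^n-q^n)$.

Put $A=sp^{n/2}$ and $B=cq^{n/2}$. With $\xi=\xi_1+i\xi_2$ and $\eta=\eta_1+i\eta_2$,

$$
F=(A\xi_1-B\eta_1)^2+q^n\eta_2^2,\qquad f=(B-A)^2 .
$$

For $p=\lambda/n$ with $\lambda>0$ fixed, we have $KA(B-A)\to0$, while

$$
\Delta+\varepsilon Z=c^2(1-q^n)+2\varepsilon p^n-\Lambda p\ \to\ c^2\big(1-(1+2\lambda)e^{-\lambda}\big).
$$

This limit changes sign at $\lambda=\omega$. So we can choose $p$ with $np\to\omega$ and $\Delta+\varepsilon Z=KA(B-A)$. Equation (4) then becomes

$$
G=KAB(\xi_1-\eta_1)^2+\big(s^2|Z|+KA(B-A)\big)\xi_2^2+\big(s^2(Kq^n-|Z|)+KAB\big)\eta_2^2 .
$$

For large $n$ we have $B>A$ and $Kq^n>1\ge|Z|$, so $G\ge0$. The profile is an equilibrium, and $f\to c^2e^{-\omega}$. ∎
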